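\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\title{A Simple Algorithm for Optimal Combinatorial Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Preface.}
This article takes up a remark about ``combinatorial projections'' in the introduction of Mitra's paper \cite{mitra}. It keeps that paper's notation for mixtures, but can be read without it.

\begin{abstract}
A combinatorial projection splits the $n$ features into blocks and averages each block. It is the classical clean-up tool for planted partitions, whose centers are constant on blocks. We determine what it can do for $k$ centers with no structure at all. With $2k\le b\le n$ blocks, the fraction of every squared distance between centers that can be kept in the worst case is of order
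\[
\min\Big\{1,\ \frac1k\log\Big(1+\frac{b}{\log n}\Big)\Big\}+\frac bn .
\]
When $b/(k+\log n)\to\infty$ and the term $b/n$ is negligible, the fraction is asymptotic to $1-(b/\log n)^{-2/(k-1)}$. A local search finds the blocks in expected polynomial time, and its guarantee holds on the whole span of the differences between centers. Over a wide range of parameters, a randomly rotated planted partition is asymptotically the worst instance.
\end{abstract}

\section{Introduction}

In this paper, we determine how well $k$ arbitrary centers can be kept apart by a projection onto blocks of features, and we give an algorithm that finds the blocks.

The setting is the clustering of a mixture of $k$ distributions on $\mathbb{R}^n$. A spectral step gives a rough answer, and the samples are then projected onto a small subspace to make the answer exact. For planted partitions, McSherry \cite{mcsherry01} took this subspace to be spanned by the indicator vectors of disjoint blocks of features. The resulting \emph{combinatorial projection} replaces each feature by the average of its block. It suits $0/1$ data because averaging never increases the $\ell_\infty$ norm, which is what Bernstein's inequality needs. It loses no separation when the centers are constant on the blocks.

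Mitra \cite{mitra} raised two objections. General centers are not constant on a few blocks, and even when they are, a rotation of the data destroys this property. That paper responds with an algorithm that uses no blocks. We ask instead how much the two objections cost. If we may choose $b$ blocks after seeing the centers, what fraction of \emph{every} squared distance between centers can we keep?

The question also has a meaning outside mixture models. Each feature can be viewed as a point in $\mathbb{R}^d$, where $d=k-1$. We are then asked to split a point set into $b$ cells so that the cell means explain a given share of the second moment in every direction. The share \emph{averaged} over directions is the subject of rate--distortion theory, where the Gaussian is the hardest source and the benchmark is $1-b^{-2/d}$. An average does not suffice for clustering, since one lost direction can merge two centers. We show that for any $n$ points the \emph{worst} direction can be brought up to the Gaussian benchmark, with $b/\log n$ in place of $b$. This needs only a large constant number of cells per dimension, and the $\log n$ cannot be removed.

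Three consequences describe the answer.
\begin{itemize}
\item With $2k$ blocks one can always keep a fraction $\Omega(1/(k+\log n))$. If $\log n\le k^{0.9}$, one can keep $\Omega((\log k)/k)$.
\item To keep a fixed fraction $\alpha\in(0,1)$ as $k\to\infty$, the number of blocks that is necessary and sufficient is $(1-\alpha)^{-(1/2+o(1))k}\log n$, provided $n$ is much larger than this number.
\item The effect of a random rotation can be predicted. It turns a balanced planted partition into an instance where the best fraction is $(1+o(1))(1-b^{-2/d})$, and no instance is asymptotically worse. The range of parameters is given after Theorem~\ref{thm:main}.
\end{itemize}

Section~\ref{sec:model} sets up the problem, states the results and compares them with earlier work. Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} proves its guarantee and the matching impossibility results.

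\section{Model}\label{sec:model}

We have $k\ge2$ centers $\mu_1,\dots,\mu_k\in\mathbb{R}^n$, with $n\ge3$, and we write $d=k-1$. Logarithms are natural, and $c,C$ denote positive absolute constants. In the Bernoulli model of \cite{mitra} the centers lie in $[0,\sigma^2]^n$, and a sample from $D_r$ has independent $0/1$ coordinates with mean $\mu_r$.

For a partition of $[n]$ into blocks, let $P$ be the orthogonal projection onto the vectors that are constant on each block.

\medskip
\noindent\textbf{Retention condition:} The partition \emph{retains} $\rho$ if, for all $r,s\in[k]$,
\begin{equation}\label{eq:retention}
\|P(\mu_r-\mu_s)\|^2\ge\rho\,\|\mu_r-\mu_s\|^2 .
\end{equation}
Let $\rho(k,n,b)$ be the largest $\rho$ such that, for any $k$ centers, some partition into at most $b$ blocks retains $\rho$.

\medskip
Condition~\eqref{eq:retention} is unchanged by translating and scaling the centers, so restricting them to $[0,\sigma^2]^n$ gives the same $\rho(k,n,b)$. We do not allow $P$ to be rescaled, because that would rescale the noise too. For spherical Gaussians, $\rho$ is exactly the share of the signal-to-noise ratio that survives. If $b<k\le n$ then $\rho(k,n,b)=0$, since two of the first $k$ standard basis vectors have the same projection.

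It is convenient to pass to matrices. Let $V$ be a $d$-dimensional subspace containing all the differences $\mu_r-\mu_s$. Let $X$ be an $n\times d$ matrix whose columns are an orthonormal basis of $V$. Its rows $x_1,\dots,x_n\in\mathbb{R}^d$ satisfy $\sum_i x_ix_i^T=I$. For a set $B\subseteq[n]$ and a family $\mathcal F$ of disjoint nonempty sets, put
\[
y_B=\frac1{\sqrt{|B|}}\sum_{i\in B}x_i,\qquad T_B=\sum_{i\in B}x_ix_i^T,\qquad S(\mathcal F)=\sum_{B\in\mathcal F}y_By_B^T .
\]
By Cauchy--Schwarz, splitting a block can only increase $S$ in the positive semidefinite order. In particular $y_By_B^T\preceq T_B$. For a partition we have $S=X^TPX$. So $S\succeq\rho I$ says that $\|Pv\|^2\ge\rho\|v\|^2$ for all $v\in V$, which implies \eqref{eq:retention}.

Our results are expressed through the function
\[
\phi(h)=1-(1+h)^{-2/d},
\]
which is of order $\min\{1,\log(1+h)/d\}$. Theorem~\ref{thm:main} shows that for all $2k\le b\le n$,
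\begin{equation}\label{eq:order}
c\Big(\phi\Big(\frac b{\log n}\Big)+\frac bn\Big)\le\rho(k,n,b)\le C\Big(\phi\Big(\frac b{\log n}\Big)+\frac bn\Big).
\end{equation}
It also shows that if $b/(k+\log n)\to\infty$ and $b/n=o(\phi(b/\log n))$, then
\begin{equation}\label{eq:sharp}
\rho(k,n,b)=(1+o(1))\,\phi\Big(\frac b{\log n}\Big).
\end{equation}

We will use two elementary facts. The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(1)\ge3/(4d)$. The function $1-e^{-s}$ is subadditive on $s\ge 0$, and
\begin{equation}\label{eq:concave}
1-e^{-as}\le a(1-e^{-s})\qquad(a\ge1).
\end{equation}

\paragraph{Related Work.}
We know of no earlier study of $\rho(k,n,b)$. The refinement of \cite{mitra} by Seif and Chen \cite{seifchen24} also avoids blocks. Random projection and feature sampling \cite{cohen15} preserve distances only after rescaling.

The best guarantee of the form $S\succeq\rho I$ that we know for $O(d)$ blocks comes from subset selection \cite{avron13}, which builds on \cite{bss12}. It uses singleton blocks and gives $\rho=\Omega(b/n)$. This is the second term of \eqref{eq:order}. The first term decays only logarithmically in $n$.

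Boedihardjo, Strohmer and Vershynin \cite{bsv24} studied the covariance lost when a random vector in the unit ball is replaced by its cell mean. Jain, Sah and Sawhney \cite{jss23} obtained the optimal bound $O(1/\sqrt{\log b})$ in Frobenius norm. Such a covariance has least eigenvalue at most $1/d$, so their bound controls all directions only when $\log b=\Omega(d^2)$. The Gaussian rate--distortion function \cite{shannon59} and its achievability for other sources \cite{lapidoth97} concern $\tr S$. Random codes do not control the least eigenvalue with few cells: if each standard basis vector is assigned to the best correlated of $b$ Gaussian vectors, two are likely to collide unless $b=\Omega(d^2)$. For two distributions, Pensia, Jog and Loh \cite{pjl24} showed that quantization loses a logarithmic factor in squared Hellinger distance and that this is tight. Their result is the analogue of our case $k=2$.

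Several ingredients of our proofs come from these areas. Spherical caps are standard in source coding, and the pigeonhole over scales is the device of the one-dimensional case. The shifted matrix $S-\ell I$ is the barrier of \cite{bss12}. Local search on a determinant is classical in clustering \cite{friedman67} and in experimental design \cite{madan19}. What we add is a credit, inside the determinant, for features that are not yet in a block.

\section{The Algorithm}\label{sec:algorithm}

The algorithm is given a target $\alpha\in(0,1)$ and an accuracy $\eta\in(0,1/10]$. For a uniformly random unit vector $u\in\mathbb{R}^d$, let $p=p(\alpha)=\Pr\{u(1)^2\ge\alpha\}$. Set
\[
\gamma=(1-3\eta)\alpha,\qquad \ell=(1-\eta)\gamma,\qquad \lambda=\frac{\eta^2}{320}\min\Big\{1,\frac p{\alpha\log n}\Big\}.
\]

We maintain a family $\mathcal F$ of disjoint blocks. The remaining features form the \emph{pool} $U$. A feature in the pool is credited as though a fraction $\gamma$ of it were already retained, and each block is charged $\lambda$. This gives the potential
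\[
H=S(\mathcal F)+\gamma T_U-\ell I,\qquad \Psi=\log\det H-\lambda|\mathcal F| ,
\]
where $\Psi=-\infty$ unless $H\succ0$. At the start every feature is in the pool and $H=\eta\gamma I$.

There are three \emph{local moves}. We may \emph{dissolve} a block, returning all its features to the pool. From a block with at least two features, we may \emph{release} one feature to the pool, or \emph{detach} one feature as a block of its own. When no local move helps, there are few blocks. If some direction is still poorly retained at that point, the pool must be heavy in that direction, and we carve a new block out of it.

\begin{algorithm}[ht]
\caption{$\textsc{Blocks}(x_1,\dots,x_n,\alpha,\eta)$}
\begin{algorithmic}[1]
\STATE $\mathcal F=\emptyset$, $U=[n]$
\LOOP
\IF{some local move raises $\Psi$ by at least $\lambda/n$}
\STATE Make that move
\ELSIF{$S(\mathcal F)\succ\ell I$}
\STATE \textbf{return} $\mathcal F$, with $U$ as one more block if it is nonempty
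\ELSE
\STATE Remove $\textsc{Carve}(U,H)$ from the pool and add it to $\mathcal F$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Carving is done in the coordinates $z_i=H^{-1/2}x_i$. For a set $B$ and a unit vector $u$, define
\[
g(B)=\frac1{|B|}\Big\|\sum_{i\in B}z_i\Big\|^2,\qquad t(B)=\sum_{i\in B}\|z_i\|^2,\qquad
Q(u)=\sum_{\substack{i\in U\\ (z_i\cdot u)^2\ge\alpha\|z_i\|^2}}(z_i\cdot u)^2 .
\]
A new block $B$ gains about $g(B)$ and gives up a credit of about $\gamma t(B)$. To make the gain larger, we take features that lie in a cone around $u$ and have nearly equal components along $u$.

\begin{algorithm}[ht]
\caption{$\textsc{Carve}(U,H)$}
\begin{algorithmic}[1]
\STATE Find a unit vector $u$ with $Q(u)\ge p/(4\alpha)$, trying first a top eigenvector of $\sum_{i\in U}z_iz_i^T$ and then uniformly random vectors. Let $a_i=z_i\cdot u$
\STATE Group the $i\in U$ with $a_i^2\ge\max\{\alpha\|z_i\|^2,\,Q(u)/(2n)\}$ by the sign of $a_i$ and the value of $\lfloor\log_{1+\eta}(Q(u)/a_i^2)\rfloor$. Let $B$ be the group with the largest $\sum a_i^2$
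\STATE If some $i\in B$ has $\|z_i\|^2\ge\eta/8$, \textbf{return} $\{i\}$
\STATE If $\gamma t(B)<\eta/8$, \textbf{return} $B$
\STATE Cut $B$ into pieces with $\eta/8\le\gamma t\le3\eta/8$, and \textbf{return} the piece with the largest $g/t$
\end{algorithmic}
\end{algorithm}

To cluster a mixture, we run \textsc{Blocks} on approximate centers and compare fresh samples with them after projection.

\begin{algorithm}[ht]
\caption{$\textsc{Classify}(v,P,\mu_1^*,\dots,\mu_k^*)$}
\begin{algorithmic}[1]
\STATE \textbf{return} an index $r$ that minimizes $\|P(v-\mu_r^*)\|$
\end{algorithmic}
\end{algorithm}

Running times are counted in exact real arithmetic, with eigendecomposition as a primitive.

\section{Analysis}\label{sec:analysis}

We will need the following subset selection theorem of Avron and Boutsidis \cite{avron13}.

\begin{theorem}\label{thm:subset}
Let $v_1,\dots,v_N\in\mathbb{R}^d$ satisfy $\sum_iv_iv_i^T=I$, and let $d<r\le N$ be an integer. One can find in polynomial time a set $J$ of at most $r$ indices with
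\[
\sum_{i\in J}v_iv_i^T\succeq\frac{(\sqrt r-\sqrt d)^2}{4N}\,I .
\]
\end{theorem}

When a move changes $H$ to $H'$, we call $H^{-1/2}H'H^{-1/2}$ the \emph{matrix of the move}. Its determinant is the factor by which $\det H$ changes. Note that $e^{2\lambda}\le1+3\lambda$. We first show that carving always makes progress.

\begin{lemma}\label{lem:carve}
Suppose that $H\succ0$ but $S(\mathcal F)-\ell I$ is not positive definite. Then \textsc{Carve} tries at most $1+2/(\alpha p)$ directions in expectation, and making its output a block raises $\Psi$ by at least $\lambda$.
\end{lemma}

\begin{proof}
Since $H-\gamma T_U$ is not positive definite, $\sum_{i\in U}z_iz_i^T$ has an eigenvalue at least $1/\gamma\ge1/\alpha$. The terms left out of $Q(u)$ add up to at most $\alpha t(U)$. So if $t(U)\le1/(2\alpha^2)$, a top eigenvector has $Q(u)\ge1/(2\alpha)$.

Otherwise take $u$ at random. Then $E\,Q(u)\ge\alpha p\,t(U)$, while $Q(u)\le t(U)$ always. Hence, with probability at least $\alpha p/2$,
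\[
Q(u)\ge\frac{\alpha p\,t(U)}2\ge\frac p{4\alpha}.
\]

The features grouped in line~2 carry at least half of $Q(u)$. The number of groups is at most $2(1+\log_{1+\eta}(2n))\le10\eta^{-1}\log n$. So the chosen group satisfies
\[
\Sigma:=\sum_{i\in B}a_i^2\ge\frac{\eta\,p}{80\,\alpha\log n}\ge\frac{4\lambda}\eta .
\]
Within $B$ the $a_i$ have one sign, and their squares differ by a factor of at most $1+\eta$. Thus $g(B)\ge|B|\min_{i\in B}a_i^2\ge(1-\eta)\Sigma$. Also $t(B)\le\Sigma/\alpha$, so $(1+\eta)\gamma t(B)\le(1-2\eta)\Sigma$. Together,
\begin{equation}\label{eq:profit}
g(B)\ge(1+\eta)\gamma t(B)+4\lambda .
\end{equation}

It remains to show that the matrix of the move is positive definite with determinant at least $1+3\lambda$. If line~3 returns $\{i\}$, the matrix is $I+(1-\gamma)z_iz_i^T$. As $1-\gamma\ge3\eta$, its determinant is at least $1+3\eta^2/8$, which is enough.

In the other two cases let $D$ be the returned set, and put $s=\gamma t(D)\le3\eta/8$. The matrix $M=I-\gamma\sum_{i\in D}z_iz_i^T$ satisfies $0\prec M\preceq I$ and $\det M\ge1-s$. The matrix of the move is $M+yy^T$, where $\|y\|^2=g(D)$. Its determinant is
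\[
(1+y^TM^{-1}y)\det M\ge(1+g(D))(1-s).
\]
Since $(1+\eta)s\le\eta/2$, we also have
\begin{equation}\label{eq:small}
(1+(1+\eta)s)(1-s)=1+s\big(\eta-(1+\eta)s\big)\ge1+\frac{\eta s}2 .
\end{equation}
If line~4 returns $D=B$, then \eqref{eq:profit} and \eqref{eq:small} give a determinant of at least $1+4\lambda(1-s)\ge1+3\lambda$.

In line~5 every feature contributes less than $\eta/8$ to $\gamma t$. We can therefore close a piece as soon as it reaches $\eta/8$, and add any remainder to the last piece. Splitting does not decrease the total of $g$, so by \eqref{eq:profit} the best piece has $g(D)\ge(1+\eta)s$. As $s\ge\eta/8$, \eqref{eq:small} gives a determinant of at least $1+\eta^2/16\ge1+3\lambda$.
\end{proof}

The next lemma is the heart of the argument. A block that survives the local moves must gain almost as much as its features would be credited in the pool. This keeps $H$ away from singularity, which in turn limits the number of blocks.

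\begin{lemma}\label{lem:few}
If $H\succ0$ and no local move raises $\Psi$ by $\lambda/n$ or more, then $|\mathcal F|\le15d/(\eta\lambda)$.
\end{lemma}

\begin{proof}
We claim that every $B\in\mathcal F$ satisfies
\begin{equation}\label{eq:efficient}
\gamma t(B)\le(1+3\lambda)g(B)+\frac{2\lambda|B|}n .
\end{equation}
For a singleton, $g(B)=t(B)$ and this is clear. Let $q=|B|\ge2$, let $\bar z$ be the mean of the $z_i$ over $B$, and put $f_i=\sqrt{q/(q-1)}\,(z_i-\bar z)$. Then
\[
g(B)=q\|\bar z\|^2,\qquad \sum_{i\in B}\|f_i\|^2\ge t(B)-g(B).
\]

Expanding both sides shows that
\[
\frac{(q\bar z-z_i)(q\bar z-z_i)^T}{q-1}+z_iz_i^T-q\bar z\bar z^T=f_if_i^T .
\]
So detaching $i$ has matrix $I+f_if_i^T$, and it adds one block. Since this move is rejected, $\log(1+\|f_i\|^2)<\lambda+\lambda/n$, and hence $\|f_i\|^2\le3\lambda$.

Releasing $i$ has matrix $I+f_if_i^T-(1-\gamma)z_iz_i^T$, and it adds no block. The determinant is
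\[
\delta_i=1+\|f_i\|^2-(1-\gamma)\|z_i\|^2-(1-\gamma)\big(\|f_i\|^2\|z_i\|^2-(f_i\cdot z_i)^2\big).
\]
This matrix has at most one eigenvalue below $1$, so it is positive definite whenever $\delta_i>0$. Since the move is rejected, $\delta_i<e^{\lambda/n}\le1+2\lambda/n$.

As $z_i-\bar z$ is a multiple of $f_i$, the last bracket is unchanged when $z_i$ is replaced by $\bar z$. It is therefore at most $3\lambda\|\bar z\|^2$. Summing over $i\in B$,
\[
\frac{2\lambda q}n\ge\sum_{i\in B}(\delta_i-1)\ge t(B)-g(B)-(1-\gamma)t(B)-3\lambda g(B),
\]
which is \eqref{eq:efficient}.

Now let $t=t([n])=\tr H^{-1}$. Multiplying the definition of $H$ by $H^{-1}$ and taking traces gives
\begin{equation}\label{eq:trace}
\sum_{B\in\mathcal F}g(B)+\gamma t(U)=d+\ell t .
\end{equation}
Sum \eqref{eq:efficient} over the blocks and add $\gamma t(U)$ to both sides. By \eqref{eq:trace} and $3\lambda\le\eta/2$,
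\[
\gamma t\le(1+3\lambda)(d+\ell t)+2\lambda\le2d+(1-\eta/2)\gamma t .
\]
So $\gamma t\le4d/\eta$, and \eqref{eq:trace} gives $\sum_{B\in\mathcal F}g(B)\le5d/\eta$.

Finally, the matrix of dissolving $B$ is at least $I-yy^T$, where $\|y\|^2=g(B)$. If $g(B)<\lambda/3$, this move would raise $\Psi$ by at least $\lambda+\log(1-\lambda/3)\ge\lambda/2$. So every block has $g(B)\ge\lambda/3$, and the bound follows.
\end{proof}

To turn these lemmas into a formula we need the usual estimate for spherical caps.

\begin{lemma}\label{lem:cap}
For $0<\alpha<1$,
\[
\frac{c\,(1-\alpha)^{d/2}}{\sqrt{1+\alpha d}}\le p(\alpha)\le(1-\alpha)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
For $d=1$ we have $p=1$. For $d\ge2$, the variable $u(1)^2$ has density $c_d\,s^{-1/2}(1-s)^{(d-3)/2}$ on $(0,1)$, where $c_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\ge c\sqrt d$. Let $\xi$ have density $\frac{d-1}2(1-s)^{(d-3)/2}$, so that $\Pr\{\xi\ge\alpha\}=(1-\alpha)^{(d-1)/2}$. The ratio of the first density to the second is decreasing, which gives the upper bound. For the lower bound, write
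\[
p(\alpha)=\frac{2c_d}{d-1}\Pr\{\xi\ge\alpha\}\,E(\xi^{-1/2}\mid\xi\ge\alpha),
\]
and use Jensen's inequality with $E(\xi\mid\xi\ge\alpha)=\alpha+\frac{2(1-\alpha)}{d+1}\le\alpha+\frac2d$.
\end{proof}

\begin{theorem}\label{thm:blocks}
Let $V$ be any $d$-dimensional subspace of $\mathbb{R}^n$.
\begin{enumerate}
\item[(a)] \textsc{Blocks} returns a partition with $S\succeq(1-4\eta)\alpha I$ whose number of blocks is at most
\[
5000\,\eta^{-3}\,d\,\max\Big\{1,\frac{\alpha\log n}{p(\alpha)}\Big\}.
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ such that, if $b\ge Kd$, some partition into at most $b$ blocks has $S\succeq(1-\varepsilon)\,\phi\big(\frac b{K\log n}\big)I$.
\item[(c)] If $2k\le b\le n$, some partition into at most $b$ blocks has $S\succeq c\big(\phi\big(\frac b{\log n}\big)+\frac bn\big)I$.
\end{enumerate}
The partitions in (b), for fixed $\varepsilon$, and in (c) are found in expected time polynomial in $n$.
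\end{theorem}

\begin{proof}
(a) The potential starts at $d\log(\eta\gamma)$. It never exceeds $0$, because $H\preceq I$. By Lemma~\ref{lem:carve}, every iteration but the last raises it by at least $\lambda/n$. So there are at most $1+nd\lambda^{-1}\log(1/(\eta\gamma))$ iterations. At the end $S\succeq\ell I\succeq(1-4\eta)\alpha I$, and by Lemma~\ref{lem:few} there are at most $1+15d/(\eta\lambda)$ blocks.

(b) If $b\ge n$, use singletons. Otherwise put
\[
\eta=\frac\varepsilon{10},\qquad h=\frac b{K\log n},\qquad R=(1-\eta)\log(1+h),\qquad\alpha=1-e^{-2R/d}.
\]
By \eqref{eq:concave}, $\alpha\ge(1-\eta)\phi(h)$, so (a) gives the stated bound on $S$. We have $\alpha d\le2R$ and $(1-\alpha)^{d/2}=e^{-R}$. By Lemma~\ref{lem:cap},
\[
\frac{\alpha d}{p(\alpha)}\le CR\sqrt{1+R}\,(1+h)^{1-\eta}\le C_\eta h,
\]
where $C_\eta$ depends only on $\eta$. The number of blocks is therefore at most $5000\eta^{-3}\max\{d,C_\eta b/K\}$. This is at most $b$ when $K$ is large. For these parameters $1/\lambda\le b$, $1/\alpha=O(d\log n)$ and $p\ge\alpha\lambda$, so the expected running time is polynomial.

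(c) Apply Theorem~\ref{thm:subset} to the $x_i$ with $r=b-1>2d$. Make the chosen features singletons and put the rest in one block. This gives $S\succeq c(b/n)I$.

For the other term, let $K=K(1/2)$, and apply (b) with $\max\{b,\lceil Kd\rceil\}$ blocks. By the concavity of $\phi$, this gives $S\succeq\frac1{2K}\phi(b/\log n)I$. If the partition has more than $b$ blocks, then it has at most $\lceil Kd\rceil$. In that case apply Theorem~\ref{thm:subset} to the vectors $S^{-1/2}y_B$ with $r=2d$, keep the chosen blocks and merge the others. This loses only a constant factor. Return the better of the two partitions.
\end{proof}

We next check that retention is all that the clean-up step needs.

\begin{lemma}\label{lem:classify}
In the Bernoulli model, let $\Delta=\min_{r\ne s}\|\mu_r-\mu_s\|>0$. Suppose that $P$ retains $\rho>0$ for the points $\mu_1^*,\dots,\mu_k^*\in[0,\sigma^2]^n$, and that $\|\mu_r^*-\mu_r\|\le\sqrt\rho\,\Delta/10$ for all $r$. Then \textsc{Classify} mislabels a fresh sample with probability at most $k\exp(-\rho\Delta^2/(25\sigma^2))$.
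\end{lemma}

\begin{proof}
Let $v$ be drawn from $D_r$. Fix $s\ne r$ and put $f=P(\mu_s^*-\mu_r^*)$. Then $\|f\|\ge0.8\sqrt\rho\,\Delta$ and $\|f\|_\infty\le\sigma^2$. The label $s$ can be returned only if $(v-\mu_r^*)\cdot f\ge\|f\|^2/2$. Since $\|\mu_r^*-\mu_r\|\le\|f\|/8$, this requires $(v-\mu_r)\cdot f\ge\frac38\|f\|^2$. The left side is a sum of independent centered terms bounded by $\sigma^2$, with total variance at most $\sigma^2\|f\|^2$. By Bernstein's inequality the probability is at most $\exp(-\|f\|^2/(16\sigma^2))$. Now sum over $s$.
\end{proof}

\begin{remark}
Given $m$ samples with least mixing weight $w_{\min}$, under the separation condition of \cite{mitra}, Lemma~5 of that paper supplies centers with squared error $O(k\sigma^2(1+n/m)/w_{\min})$. Clipping them to $[0,\sigma^2]^n$ does not increase the error. So a combinatorial projection can serve as the last step there, for arbitrary centers, if that condition holds with an extra factor $C/\rho$. With $2^{k}\log n$ blocks this factor is a constant.
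\end{remark}

We turn to instances that no partition handles well. The first is a random subspace, for which we prove a finite form of Shannon's converse.

\begin{lemma}\label{lem:random}
For every $\varepsilon>0$ there is $K$ with the following property. Let $d\le b\le n$, and let $V$ be a uniformly random $d$-dimensional subspace. With probability at least $1-3e^{-n/K}$, every partition into at most $b$ blocks satisfies
\[
\frac{\tr S}d\le(1+\varepsilon)\big(1-(eb)^{-2/d}\big)+\frac{Kb}n .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be small in terms of $\varepsilon$, and let $K\ge2\eta^{-2}$. We may assume $q=b/n\le\eta^2$, since otherwise the bound exceeds $1$. By refining, we may assume that there are exactly $b$ blocks.

Let $V$ be the column span of an $n\times d$ standard Gaussian matrix $G$. For a fixed partition, $Y=\|PG\|_F^2$ and $Z=\|(I-P)G\|_F^2$ are independent $\chi^2$ variables with $bd$ and $(n-b)d$ degrees of freedom. For $0<x<1$ take $\theta=\frac{1-\eta}{2(1-x)}$. Then
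\begin{align*}
\Pr\{Y\ge x(Y+Z)\}&\le E\,e^{\theta((1-x)Y-xZ)}
=\eta^{-bd/2}\Big(\frac{1-x}{1-\eta x}\Big)^{(n-b)d/2}\\
&\le\eta^{-bd/2}(1-x)^{(1-\eta)(n-b)d/2},
\end{align*}
where we used $1-\eta x\ge(1-x)^\eta$. Choose $x$ so that the last expression equals $(eb)^{-n}$. By \eqref{eq:concave} and subadditivity,
\[
x=1-\exp\Big(-\frac{\frac2d\log(eb)+q\log\frac1\eta}{(1-\eta)(1-q)}\Big)\le\frac{1-(eb)^{-2/d}+q\log\frac1\eta}{(1-\eta)(1-q)} .
\]
There are at most $b^n$ partitions. So, except with probability $e^{-n}$, all of them have $\|PG\|_F^2\le x\|G\|_F^2$.

The singular values of $G$ lie within $\sqrt d+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ \cite{davidson01}. Take $s=\eta\sqrt n$, and recall that $d\le\eta^2n$. Then
\[
\tr S=\|PG(G^TG)^{-1/2}\|_F^2\le xd\Big(\frac{1+2\eta}{1-2\eta}\Big)^2,
\]
and the lemma follows for small enough $\eta$.
\end{proof}

The second instance accounts for the $\log n$. Its features come in about $\log n$ different magnitudes, and a block can make good use of only a few of them.

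\begin{lemma}\label{lem:scales}
For every $\varepsilon\in(0,1/2]$ there is $K$ with the following property. If $d\le b$ and $n\ge Kb^{12}$, there is a $d$-dimensional subspace for which every partition into at most $b$ blocks satisfies
\[
\frac{\tr S}d\le(1+2\varepsilon)\,\phi\Big(\frac{Kb}{\log n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Theta$ list the $Nd$ columns of $N$ independent uniformly random $d\times d$ orthogonal matrices. For $N$ independent identically distributed points in $\mathbb{R}^d$, the largest error of the empirical measure on a half-space has expectation at most $C\sqrt{d/N}$ \cite[Theorem~8.3.23]{vershynin18}. Apply this to each column position and average. Taking $N=\lceil C\varepsilon^{-2}b^5\rceil$ with $C$ large, we can fix $\Theta$ so that its empirical measure is within $\delta=\varepsilon/(32db)$ of the uniform measure on the sphere, on every half-space.

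For large $K$ we have $Nd\le\sqrt n$. Put $J=\lfloor n/(Nd)\rfloor$ and $L=\sum_{j\le J}1/j\ge\frac12\log n$. Let the $x_i$ be the vectors
\[
\frac{\kappa\,\theta}{\sqrt j}\qquad(\theta\in\Theta,\ 1\le j\le J),\qquad\kappa^2=\frac1{NL},
\]
padded with zero vectors. Then $\sum_ix_ix_i^T=I$, so these rows define a subspace.

Fix $\beta\in[0,1)$. Consider a block $B$ whose mean is $ru$, where $\|u\|=1$ and $r>0$. Then
\[
\|y_B\|^2-\beta\sum_{i\in B}\|x_i\|^2=\sum_{i\in B}\big(2r\,x_i\cdot u-r^2-\beta\|x_i\|^2\big).
\]
With $a=\theta\cdot u$, the term for $(\theta,j)$ is $2r\kappa a/\sqrt j-r^2-\beta\kappa^2/j$. It is positive only if $a>\sqrt\beta$ and $\sqrt j<2\kappa a/r$. Since $\sum_{j\le x}j^{-1/2}\le2\sqrt x$, the positive terms for a given $\theta$ add up to at most $8\kappa^2a^2$.

By the choice of $\Theta$,
\[
\frac1{Nd}\sum_{\theta:\,a>\sqrt\beta}a^2=\int_0^1\frac{\#\{\theta:a>\sqrt{\max\{s,\beta\}}\}}{Nd}\,ds\le M(\beta)+\delta,
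\]
where $M(\beta)=\beta p(\beta)+\int_\beta^1p(s)\,ds$. Hence
\[
\|y_B\|^2\le\beta\sum_{i\in B}\|x_i\|^2+\frac{8d}L\big(M(\beta)+\delta\big),
\]
and this also holds for a block of mean zero. Put $h=b/\log n$ and sum over the blocks:
\begin{equation}\label{eq:dual}
\frac{\tr S}d\le\beta+16hM(\beta)+16h\delta .
\end{equation}

Write $\varphi=\phi(Kh)$. By concavity and $h\le b$,
\[
\varphi\ge\frac3{4d}\min\{1,Kh\}\ge\frac h{2db},
\]
so $16h\delta\le\varepsilon\varphi$. There are now three cases. If $Kh\le1$, take $\beta=0$. Then $M(0)=1/d$, and $16h/d\le\varphi$ once $K\ge22$. If $\varphi>1-\varepsilon$, the claimed bound is at least $1$ and there is nothing to prove. Otherwise take $\beta=\varphi$, which lies in $[\frac3{4d},1-\varepsilon]$. By Lemma~\ref{lem:cap},
\[
M(\varphi)\le\Big(\varphi+\frac2d\Big)(1-\varphi)^{(d-1)/2}\le\frac{4\varphi}{\sqrt\varepsilon\,(1+Kh)} .
\]
So $16hM(\varphi)\le\varepsilon\varphi$ once $K\ge64\varepsilon^{-3/2}$, and \eqref{eq:dual} completes the proof.
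\end{proof}

We can now put the two sides together.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $K$ such that, for all $2k\le b\le n$,
\begin{align}
\rho(k,n,b)&\ge(1-\varepsilon)\,\phi\Big(\frac b{K\log n}\Big)\qquad\text{if }b\ge Kk,\label{eq:lower}\\
\rho(k,n,b)&\le(1+\varepsilon)\,\phi\Big(\frac{Kb}{\log n}\Big)+\frac{Kb}n .\label{eq:upper}
\end{align}
Moreover, \eqref{eq:order} and \eqref{eq:sharp} hold in the ranges stated there.
\end{theorem}

\begin{proof}
Inequality~\eqref{eq:lower} follows from Theorem~\ref{thm:blocks}(b).

For \eqref{eq:upper}, take a subspace $V$ and let the centers be the vertices of a regular simplex in $V$. The sum of $(\mu_r-\mu_s)(\mu_r-\mu_s)^T$ over all pairs is a multiple of the projection onto $V$. So the average over pairs of $\|P(\mu_r-\mu_s)\|^2/\|\mu_r-\mu_s\|^2$ equals $\tr S/d$, and no partition retains more than this. It remains to choose $V$. We may assume $\varepsilon\le1/2$, and it is enough to obtain a factor $1+O(\varepsilon)$.

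Let $K_1$ be the constant of Lemma~\ref{lem:scales}. If $n\ge K_1b^{12}$, use that lemma. Otherwise $\log n\le K_2b^\varepsilon$ for some $K_2=K_2(\varepsilon)$. Taking $K\ge eK_2$ gives $Kb/\log n\ge(eb)^{1-\varepsilon}$, so by \eqref{eq:concave}
\[
1-(eb)^{-2/d}\le\frac1{1-\varepsilon}\,\phi\Big(\frac{Kb}{\log n}\Big).
\]
Now use Lemma~\ref{lem:random}. Its event has positive probability if $n$ exceeds twice its constant, and its bound is trivial otherwise.

The left side of \eqref{eq:order} is Theorem~\ref{thm:blocks}(c). The right side follows from \eqref{eq:upper}, since $\phi(Kh)\le K\phi(h)$. Finally, for fixed $K$ and $h\to\infty$, \eqref{eq:concave} shows that $\phi(Kh)$ and $\phi(h/K)$ are both $(1+o(1))\phi(h)$, uniformly in $d$. So \eqref{eq:lower} and \eqref{eq:upper} give \eqref{eq:sharp}.
\end{proof}

This also settles the effect of a random rotation. Start from equidistant centers, such as those of a planted partition with equal parts, where $k$ blocks retain everything. After a uniformly random rotation they form a regular simplex whose differences span a uniformly random subspace. Suppose that $b/k\to\infty$, $\log n=b^{o(1)}$ and $b/n=o(1-b^{-2/d})$. By Lemma~\ref{lem:random} and Theorem~\ref{thm:blocks}(b), with probability $1-o(1)$ the best partition into $b$ blocks retains
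\[
(1+o(1))\big(1-b^{-2/d}\big)=(1+o(1))\,\rho(k,n,b).
\]
When $\log b=o(k)$, this equals $(2+o(1))(\log b)/k$.

We have not treated the range $k\le b<2k$, and outside the range of \eqref{eq:sharp} we know $\rho(k,n,b)$ only up to a constant factor.

\end{document}
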